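# A short proof of the fourth-order error equation for a class of Steffensen type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cordero and Torregrosa proved that a one-parameter class of derivative-free methods converges locally with order at least four to a simple zero of a sufficiently differentiable function, and they found its error equation. In this paper the theorem, including its error constant, is deduced from one expansion of a secant slope, used once for each half-step. No Taylor series are composed, and neither interpolation remainders nor divided differences of order greater than one are needed. It is enough that the fourth derivative of the function exists at the zero.

*Key words:* Nonlinear equations, Steffensen's method, Derivative-free method, Convergence order, Error equation, Divided differences

## 1 Introduction

A basic task of numerical analysis is to approximate a simple zero $x^*$ of a real function $f$ defined on an open interval $I$. Newton's method does this by following tangents. When derivatives are not available, one can follow secants, whose slopes are the divided differences

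$$f[u,v]=\frac{f(u)-f(v)}{u-v},\qquad f[u,u]=f'(u).$$

The secant with nodes $x_k$ and $z_k=x_k+f(x_k)$ meets the axis at

$$y_k=x_k-\frac{f(x_k)}{f[x_k,z_k]},\tag{1}$$

and the choice $x_{k+1}=y_k$ is the second-order method of Steffensen [1].

A further evaluation, at $y_k$, allows a higher order. Jain [2] reached order three in this way. Ren, Wu and Bi [3] reached order four with a one-parameter family, whose member with parameter zero (RM) is

$$x_{k+1}=y_k-\frac{f(y_k)}{f[x_k,y_k]+f[y_k,z_k]-f[x_k,z_k]}.\tag{2}$$

Cordero and Torregrosa [4] proposed the fourth-order class Op4, which is recalled in Section 2. These fourth-order schemes have efficiency index $4^{1/3}\approx1.587$. They attain, for $n=3$, the bound $2^{n-1}$ that Kung and Traub [5] conjectured for methods without memory using $n$ evaluations per step. A proof of that conjecture is presented in a recent preprint of Colbrook [6].

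The convergence proof in [4] expands $f(x_k)$, $z_k$, $f(z_k)$, $y_k$ and $f(y_k)$ in turn, each to fourth order in $x_k-x^*$, and then expands the final quotient. The shortest earlier route that we know applies to the form (2) and goes through interpolation, since the denominator there is the derivative of an interpolating parabola. Replacing a derivative in this way goes back at least to Traub [7], and Zheng, Li and Huang [8] used Newton interpolation to obtain optimal Steffensen type methods together with their error equations.

The arguments closest to ours are Sidi's analyses of Steffensen's method [9] and of a generalized secant method [10]. They write the relative error of a step as a difference of slopes divided by a slope (see [10, Eq. (18)]), and we use the same device. Sidi then evaluates the difference by means of interpolation remainders and higher-order divided differences.

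In this paper we show that the theorem of [4] requires neither the chain of expansions nor interpolation theory. After a one-line simplification of Op4, both differences of slopes can be read off from the formulas for $(u^2-v^2)/(u-v)$ and $(u^3-v^3)/(u-v)$. The only results quoted in the proof are Taylor's theorem and the ordinary mean value theorem.

Section 2 contains the methods, the proof and a comparison with the earlier arguments. Section 3 illustrates the error constant, and Section 4 sums up.

## 2 The methods and analysis of convergence

The methods of [4] follow (1) by a Newton step in which $f'(y_k)$ is replaced by a sum of two quotients:

$$x_{k+1}=y_k-\frac{f(y_k)}{D_k},\qquad 
D_k=\frac{a f(y_k)-b f(z_k)}{y_k-z_k}+\frac{c f(y_k)-d f(x_k)}{y_k-x_k},\tag{3}$$

with $a,b,c,d\in\mathbb R$. The class Op4 is given by $a=c=1$ and $b+d=1$. If $f$ vanishes at $x_k$ or at $z_k$, the equation has been solved and the formulas degenerate. In that case we let $x_{k+1}$ be the zero that has been found.

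**Theorem 1** (Cordero and Torregrosa [4]). *Let $x^*$ be a simple zero of $f:I\to\mathbb R$, where $I$ is an open interval, and suppose that $f^{(4)}(x^*)$ exists. Let $a=c=1$ and $b+d=1$. For every $x_0$ close enough to $x^*$, the iteration (1), (3) is well defined and converges to $x^*$, and*

$$e_{k+1}=(1+f'(x^*))^2\,c_2\,(c_2^2-c_3)\,e_k^4+O(e_k^5),\tag{4}$$

*where $e_k=x_k-x^*$ and $c_j=f^{(j)}(x^*)/(j!\,f'(x^*))$. In particular, the order is at least four, with three evaluations of $f$ per step.*

**Proof:** Translate the variable so that $x^*=0$, and write $x,y,z,D,x_+$ for $x_k,y_k,z_k,D_k,x_{k+1}$. All estimates are for $x\to0$. Since $z=(1+f'(0))x+O(x^2)$, equation (4) will follow from

$$x_+=c_2(c_2^2-c_3)(xz)^2+O(x^5).\tag{5}$$

If $xz=0$, then $x_+=0$ and (5) holds. So let $xz\ne0$. A simple zero is isolated, hence $f(x)$ and $f(z)$ are nonzero.

By Taylor's theorem for $f'$, the function $f(t)/f'(0)-t-c_2t^2-c_3t^3$ has derivative $O(t^3)$. The mean value theorem therefore gives, for $u,v=O(x)$,

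$$S(u,v):=\frac{f[u,v]}{f'(0)}=1+c_2(u+v)+c_3(u^2+uv+v^2)+O(x^3).\tag{6}$$

*First half-step.* As $f(x)=x\,f[x,0]$, formulas (1) and (6) give

$$y=x\,\frac{S(x,z)-S(x,0)}{S(x,z)}=x\,\frac{c_2z+O(x^2)}{1+O(x)}=c_2xz+O(x^3).\tag{7}$$

*Second half-step.* The secant with nodes $x,z$ vanishes at $y$, that is, $f(x)=(x-y)f[x,z]$ and $f(z)=(z-y)f[x,z]$. Hence $y\neq x,z$, and

$$\begin{aligned}D&=\bigl(f[y,z]-(1-b)f[x,z]\bigr)+\bigl(f[x,y]-(1-d)f[x,z]\bigr)\\&=f[x,y]+f[y,z]-f[x,z].\end{aligned}\tag{8}$$

In particular $D=f'(0)(1+O(x))\ne0$. As $f(y)=y\,f[y,0]$, we obtain

$$x_+=y\,\frac{S(x,y)+S(y,z)-S(x,z)-S(y,0)}{1+O(x)}.$$

Insert (6) in the numerator. The constants cancel, and the coefficient of $c_2$ is $(x+y)+(y+z)-(x+z)-y=y$. In the coefficient of $c_3$, the terms containing $y$ are $O(x^3)$ by (7), and the others add up to $x^2+z^2-(x^2+xz+z^2)=-xz$. Thus

$$x_+=y\,\frac{c_2y-c_3xz+O(x^3)}{1+O(x)},\tag{9}$$

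and substituting (7) gives (5).

Finally, there is now a $\delta>0$ such that, whenever $|x|<\delta$, the step is defined and $|x_+|\le|x|/2$. So for $|x_0|<\delta$ all the iterates exist and tend to $0$. $\square$

**Remark 1** (Comparison with the earlier arguments). The proof in [4] carries five expansions to fourth order, with terms in $c_4$ that do not appear in the result. Here only the leading terms of $z$ and $y$ are computed, and $f(z)$ and $f(y)$ are never expanded in powers of $x$.

To be applied to Op4, the interpolation argument also needs (8) and the two quotients of slopes used above. Following [9, 10], one then identifies $D$ with the derivative at $y$ of the parabola interpolating $f$ at $x,y,z$, and establishes

$$y=\frac{f[x,z,0]}{f[x,z]}\,xz,\qquad D-f[y,0]=f[y,y,0]\,y-f[y,y,x,z]\,(y-x)(y-z).$$

The second identity rests on the remainder formula for the derivative of an interpolant. The three higher-order divided differences must then be estimated by the generalized mean value theorem, and the product must be expanded. Formula (6) replaces all of these steps. What we give up is the exact form of the error, which the theorem does not require.

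The proof also uses less about $f$. It only needs $f$ to be differentiable near the simple zero $x^*$, with

$$f'(x^*+t)=f'(x^*)\bigl(1+2c_2t+3c_3t^2\bigr)+O(t^3)$$

for some numbers $c_2,c_3$. For example, it applies when $f(0)=0$ and $f'(t)=1+2t+t^3W(t)$, with $W$ continuous and nowhere differentiable. In that case $f''$ exists only at the zero, so the mean value formulas for higher-order divided differences are not available.

**Remark 2** (The parameters). By (8), all members of Op4 produce the same iterates in exact arithmetic, namely those of RM. We claim no priority for this elementary observation.

In [4] the expansions also serve to discover the conditions on $a,b,c,d$. These conditions can be recovered from (6) and (7) as well. Suppose that $c_2(1+f'(0))\ne0$, so that $z$ has exact order $x$ and $y$ has exact order $x^2$. For arbitrary parameters, the two secant relations give

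$$\begin{aligned}\frac{D}{f'(0)}&=(b+d)S(x,z)+y\,S(y,0)\left(\frac{a}{y-z}+\frac{c}{y-x}\right)\\&=(b+d)\bigl(1+c_2(x+z)\bigr)-c_2(ax+cz)+O(x^2).\end{aligned}$$

Now $x_+=y(1-f[y,0]/D)$ is $O(x^4)$ exactly when $D/f'(0)=1+O(x^2)$. This means that $b+d=1$ and $(1-a)+(1-c)(1+f'(0))=0$. The last equation holds for all such $f$ only if $a=c=1$.

## 3 Numerical results

The following examples illustrate (4) and play no part in its proof. We take three functions with $x^*=0$:

(a) $f(x)=x+x^2$,

(b) $f(x)=2x+2x^2$,

(c) $f(x)=x+x^2-x^3$.

Table 1 gives the quotient $e_1/e_0^4$ after one step of Op4, rounded to three decimals. By (8), it does not depend on $b$.

**Table 1.** Values of $e_1/e_0^4$

| $f$ | $x_0=10^{-1}$ | $x_0=10^{-2}$ | $x_0=10^{-3}$ | Constant in (4) |
|---|---|---|---|---|
| (a) | 2.490 | 3.806 | 3.980 | 4 |
| (b) | 4.859 | 8.424 | 8.940 | 9 |
| (c) | 3.244 | 7.280 | 7.924 | 8 |

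The first two rows can be checked in closed form. For $f(x)=m(x+x^2)$ with $m\neq0$, we have

$$z=(1+m)x+mx^2,\qquad y=\frac{xz}{1+x+z},\qquad x_+=\frac{y^2}{1+2y},$$

so $x_+/x^4\to(1+m)^2$.

This example also settles a point of notation. In the preprint text of [4], the statement of the theorem defines $c_j$ without the divisor $f'(x^*)$, while the proof uses the normalized coefficients of Theorem 1. The normalized ones are correct: without the divisor, the constant for (b) would be $72$ instead of $9$.

## 4 Conclusions

The theorem of Cordero and Torregrosa, for a simple zero at which $f$ has a fourth derivative, follows from the slope expansion (6). With the zero at the origin, the first half-step gives $y=c_2xz+O(x^3)$ and the second gives $x_+=y(c_2y-c_3xz)+O(x^5)$. These two relations yield the order and account for each factor of the error constant. The factor $c_2$ comes from the first half-step, $c_2^2-c_3$ from the second, and $(1+f'(x^*))^2$ from the auxiliary node $z$, which enters once in each.
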